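# What are cumulative queries worth when labels do not matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cumulative dual model of Canonne and Rubinfeld, an algorithm can sample from a distribution over $[n]$ and query its cumulative distribution function (cdf). We ask how much these queries help with label-invariant tasks, for which the order of the domain has no meaning. The answer depends on whether the task tolerates small perturbations.

- Up to relabeling the input and perturbing it by $\gamma$, any algorithm using $s$ samples and $q$ cumulative queries can be simulated from $O\big(s+(\sqrt q/\gamma+1/\gamma^2)\log(1/\gamma)\big)$ samples that reveal their own probabilities. This bound is independent of $n$, and the term $\sqrt q/\gamma$ is necessary.
- Without tolerance, there is a label-invariant property that is testable with constantly many cumulative dual queries but requires $\Omega(\log n)$ dual queries. This gap is the largest possible.

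It follows that learning a distribution up to relabeling from its cdf alone takes $\Theta(\log^2 n)$ queries. It also follows that constant-query testability does not imply constant-query tolerant testability in the cumulative dual model.

## 1 Introduction

### 1.1 Background

Many distribution testing problems become much cheaper when the algorithm can look up probabilities as well as draw samples [BDKR05, GMV06]. Canonne and Rubinfeld [CR14] studied this *dual* access alongside a stronger *cumulative dual* access. They obtained the same upper bounds in both models for uniformity, entropy and support size. They also proposed a separation under a promise of near-monotonicity, and suggested that cumulative queries should help with properties tied to the order of the domain. Monotonicity testing was then studied in [Can15].

The work closest to ours is by Caferov, Kaya, O'Donnell and Say [CKOS15]. They proved lower bounds of $\Omega(\log^2 n)$ for estimating entropy and $\Omega(1/\varepsilon^2)$ for estimating support size, both valid with cumulative queries. Chakraborty, Kumar and Meel [CKM22] gave further bounds for support size. Each of these results uses instances designed for one problem. We know of no general comparison of the two models, and of no unbounded gap between them for testing a label-invariant property at constant distance.

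### 1.2 The models and the question

**Definition 1.** Let $D$ be a distribution over $[n]$. The oracle $\mathsf{SAMP}$ returns an independent draw from $D$. On input $i$, the oracle $\mathsf{EVAL}$ returns $D(i)$ and the oracle $\mathsf{CEVAL}$ returns $\sum_{j\le i}D(j)$. *Dual access* is the pair $(\mathsf{SAMP},\mathsf{EVAL})$, and *cumulative dual access* is $(\mathsf{SAMP},\mathsf{CEVAL})$. A *probability-revealing sample* [OS18] is a pair $(i,D(i))$ with $i\sim D$.

A probability-revealing sample costs two dual queries, and an $\mathsf{EVAL}$ query costs two $\mathsf{CEVAL}$ queries. An *$(s,q)$-algorithm* makes at most $s$ calls to $\mathsf{SAMP}$ and at most $q$ calls to $\mathsf{CEVAL}$, adaptively.

A property is *label-invariant* if it is closed under permutations of $[n]$. The corresponding distance is
$$d^*(D,D')=\min_\pi d_{\rm TV}(D,D'\circ\pi).$$
Our question is: *for label-invariant tasks, how many probability-revealing samples are $q$ cumulative queries worth?*

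### 1.3 Motivation and discussion

Suppose a database is sorted by arbitrary identifiers and supports range counts, while the analyst cares only about the multiset of frequencies. A range count then looks irrelevant. Yet it is an exact statistic of a large part of the data, including elements that will never be sampled.

The usual symmetrization argument does not remove this information. Under a random relabeling, a cumulative query gives the exact mass of a large random set. Under the sorted labeling, binary search gives the exact number of elements above any probability threshold. To show that the queries are weak, we need to find for *every* distribution an arrangement on which they say little.

### 1.4 Our results and techniques

**Theorem 1 (Simulation).** *Let $s,q\ge1$ and $\gamma\in(0,1/2]$. For every $(s,q)$-algorithm $\mathcal A$ there is an algorithm $\mathcal A'$ that uses only*
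$$O\left(s+\left(\frac{\sqrt q}{\gamma}+\frac1{\gamma^2}\right)\log\frac1\gamma\right)$$
*probability-revealing samples and has the following guarantee. For every $D$ over $[n]$ there is a random distribution $D'$ over $[n]$ such that:*

1. *$d^*(D,D')\le\gamma$ with probability at least $0.99$;*
2. *the output of $\mathcal A'$ on $D$ is within total variation distance $0.01$ of the output of $\mathcal A$ on $D'$, averaged over $D'$.*

If $\mathcal A$ succeeds with probability $2/3$, the simulation succeeds with probability at least $0.65$, which repetition amplifies. This gives:

**Corollary 2.** *Suppose an $(s,q)$-algorithm is an $(\varepsilon_1,\varepsilon_2)$-tolerant tester for a label-invariant property, and $\gamma\le\varepsilon_1$. Then the property has an $(\varepsilon_1-\gamma,\varepsilon_2+\gamma)$-tolerant tester with the sample complexity of Theorem 1.*

For fixed $\gamma$ the cost is $O(s+\sqrt q)$. For any $\gamma$ it is $O(s+q+\gamma^{-2}\log^2(1/\gamma))$. So dual lower bounds for tolerant label-invariant problems transfer to the cumulative dual model, up to the slack $\gamma$ and an additive term. The same argument applies to estimating any label-invariant quantity that is Lipschitz in total variation.

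Say that an algorithm *$\varepsilon$-learns $D$ up to relabeling* if it outputs $\hat D$ with $d^*(D,\hat D)\le\varepsilon$ with probability at least $2/3$.

**Theorem 3 (Tightness).** *There is a constant $C_0$ such that the following hold for all $\varepsilon,\gamma\in(0,1/320]$.*

1. *If $n\ge\varepsilon^{-C_0}$, every $(s,q)$-algorithm that $\varepsilon$-learns up to relabeling has*
$$s=\Omega\left(\frac{\log n}{\varepsilon^2}\right)\qquad\text{or}\qquad q=\Omega\left(\frac{\log^2n}{\varepsilon^2\log^2(1/\varepsilon)}\right).$$
*Conversely, $O(\varepsilon^{-2}\log n)$ probability-revealing samples suffice, and so do $O(\varepsilon^{-2}\log^2n)$ cumulative queries.*
2. *For every $q\ge C_0\gamma^{-2}\log^2(1/\gamma)$, a simulation with the guarantee of Theorem 1 needs $\Omega(\sqrt q/\gamma)$ samples in the worst case, even for $s=1$.*

Thus the cost of the queries is determined up to a factor $\log(1/\gamma)$ in this range of $q$. We make no claim of tightness for smaller $q$. Our last theorem shows that the perturbation cannot be avoided.

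**Theorem 4 (Separation).** *For all large $n$ there is a label-invariant property $\mathcal P^*$ that is $\varepsilon$-testable with $O(1/\varepsilon^2)$ cumulative dual queries for every $\varepsilon$, but requires $\Omega(\log n)$ dual queries for $\varepsilon=1/60$.*

All probabilities occurring in $\mathcal P^*$ are multiples of $2^{-\lfloor\log n\rfloor}$, so the separation needs only logarithmic precision. Applying Corollary 2 with $\gamma=\varepsilon_1$ to its lower bound gives:

**Corollary 5.** *Fix $\varepsilon_1\in(0,1/500]$. Every $(s,q)$-algorithm that is an $(\varepsilon_1,1/100)$-tolerant tester for $\mathcal P^*$ has $s+\sqrt q=\Omega(\log n)$.*

With ordinary samples, by contrast, tolerance costs at most a near-quadratic blowup for label-invariant properties [CFGMS21].

| Problem | Dual | Cumulative dual | $\mathsf{CEVAL}$ only |
|---|---|---|---|
| Learning up to relabeling | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log^2n)$ |
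| Tolerant testing of $\mathcal P^*$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log^2n)$ |
| Testing $\mathcal P^*$ | $\Theta(\log n)$ | $O(1)$ | $O(\log n)$ |

*Table 1: Consequences for small constant accuracy parameters.*

**Techniques.** The simulator rebuilds the input from blocks of equal mass. Each block consists of copies of one sampled probability and is hidden in a run of zeros. Elements of probability $2^K/n$ take up so little room that finding such a block costs about $K$ queries, so about $q/K$ blocks ever have to be generated. Lighter elements cannot be hidden as well, but they occupy only about $K$ scales and can be learned. Balancing $K$ against $q/K$ gives $\sqrt q$. A data-dependent choice of $K$ gives the dependence on $\gamma$, and nesting the blocks removes the dependence on $n$.

Lazily generated blocks of equal mass appear in the lower bounds of [CR14, CKOS15], and [CR14] also hides a block at a random offset. Learning up to relabeling from the probabilities of samples is used in [CFGM13, AFL25].

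For Theorem 4 we encode a linear code in the histogram, as Adar, Fischer and Levi [AFL25] do for conditional sampling. Following an idea of Fischer and Fortnow [FF06], we store a witness in a negligible part of the input. Our witness can be read from a constant number of interval masses under every ordering, while a few individual probabilities say nothing about it. Exact masses of arbitrary sets are exploited for other purposes in [CKM22].

### 1.5 Organization

Section 2 develops tools for working up to relabeling. Section 3 proves Theorems 1 and 3, and Section 4 proves Theorem 4.

## 2 Preliminaries

Logarithms are in base 2, $n\ge 2$, and $L=\lfloor\log n\rfloor$. An $(\varepsilon_1,\varepsilon_2)$-tolerant tester accepts distributions within total variation distance $\varepsilon_1$ of the property and rejects those at distance at least $\varepsilon_2$, each with probability at least $2/3$. An $\varepsilon$-tester is the case $(0,\varepsilon)$.

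For a nonnegative vector $u$, its *tail function* is $T_u(x)=|\{i:u_i>x\}|$ for $x>0$. Tail functions add under concatenation. We write $\|\cdot\|$ for the $L_1$ norm on $(0,\infty)$. For vectors of equal length,
$$\|T_u-T_v\|=\min_\pi\|u-v\circ\pi\|_1 .$$
Indeed, $|u_i-v_i|=\int|\mathbf 1_{u_i>x}-\mathbf 1_{v_i>x}|\,dx$, and no cancellation occurs in the sum over $i$ when both vectors are sorted. Hence, if $u$ has length $n$ and total mass $Z>0$,
$$|Z-1|\le\|T_u-T_D\|\qquad\text{and}\qquad d^*(u/Z,D)\le\|T_u-T_D\|.\tag{1}$$

The *bucket* of $p\in(0,1]$ is $t(p)=\lfloor\log(1/p)\rfloor$. Let $\mu$ be the law of $D(i)$ for $i\sim D$, so that a probability-revealing sample provides a draw from $\mu$. Let $w_t$ be the $\mu$-mass of bucket $t$, and let $W(R)=\sum_{t\in R}w_t$. Since $w_t\le n2^{-t}$,
$$\sum_{t\ge L}\sqrt{w_t}=O(1).\tag{2}$$

Put $g_p(x)=\mathbf 1_{x<p}/p$, so that $\|g_p\|=1$. For a set $R$ of buckets, the function
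$$T_R=\mathbb E_{p\sim\mu}\big[\mathbf 1_{t(p)\in R}\,g_p\big]$$
is the tail function of the entries of $D$ whose buckets lie in $R$.

**Lemma 6.** *Let $p_1,\dots,p_k$ be i.i.d., each falling in bucket $t$ with probability $\rho_t$. Let $f_i=\mathbf 1_{t(p_i)\in R}\,g_{p_i}$. Then*
$$\mathbb E\Big\|\sum_i(f_i-\mathbb Ef_i)\Big\|\le2\sqrt k\sum_{t\in R}\sqrt{\rho_t}.$$

*Proof.* By the triangle inequality we may assume $R=\{t\}$. Then $f_i$ is supported on $(0,2^{-t})$ and $\operatorname{Var}f_i(x)\le4^{t+1}\rho_t$. Bound the expected deviation at each $x$ by the standard deviation, and integrate. ∎

**Lemma 7.** *Given $R$, an integer $n'\le n$, and $N$ draws from $\mu$, one can compute a nonnegative vector $u$ of length $n'$ with*
$$\mathbb E\|T_u-T_R\|\le\frac4{\sqrt N}\sum_{t\in R}\sqrt{w_t}+\frac{n-n'}n.$$

*Proof.* Let $f=\frac1N\sum_if_i$, so that $\mathbb Ef=T_R$. The function $\min(n',\lfloor f+1/2\rfloor)$ is integer-valued, non-increasing, right-continuous and eventually zero. It is therefore the tail function of a vector $u$ of length $n'$.

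Since $T_R$ is integer-valued, rounding at most doubles the pointwise error. Truncation adds at most $\|T_R-\min(n',T_R)\|$. This is at most the mass of the $n-n'$ lightest entries of $D$, and so at most $(n-n')/n$. Now apply Lemma 6. ∎

Take $R$ to be all buckets and $n'=n$. By Cauchy–Schwarz, (1), (2) and Markov's inequality, we obtain the following.

**Corollary 8.** *$O(\varepsilon^{-2}\log n)$ probability-revealing samples suffice to $\varepsilon$-learn up to relabeling, with success probability $0.9$. In particular, for fixed $\varepsilon_1<\varepsilon_2$, every label-invariant property has a tolerant tester making $O(\log n)$ dual queries.*

## 3 Tolerant tasks

### 3.1 Simulating cumulative queries

In this subsection we prove Theorem 1.

**High-level idea.** We divide the buckets into three zones. Zone $C$ is learned in advance. Zone $A$ is represented by many small hidden blocks, each generated when first needed. Zone $B$ arises only when $n$ is huge compared with the other parameters. Its elements are too heavy for the blocks of $A$ and span too many buckets to be learned, so we represent it by nested blocks.

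**Parameters.** Let $\kappa>0$ be a sufficiently small absolute constant, and let $\delta=2^{-\ell}$ be the largest power of two not exceeding $\kappa\gamma$. Set
$$N=s+\left\lceil\ell\left(\frac{\sqrt q}\delta+\frac1{\delta^2}\right)\right\rceil,\qquad\theta=\frac qN.$$
Let $M=2^b$ be the least power of two that is at least $N^5$. Let $d\ge0$ be the least integer with $M^{d+1}\ge L/\delta^2$. Then
$$\ell\sqrt q\le\delta N,\qquad\ell\le\delta^2N,\qquad b\le16\delta^2N.\tag{3}$$
The last bound holds because $N\ge\ell/\delta^2$ implies $(\log N)/N\le3\delta^2$. The simulator will use $O(N)$ draws from $\mu$.

#### 3.1.1 Choosing the zones

Define intervals of buckets, possibly empty, by
$$B=[2b,(d+2)b),\qquad A_K=[(d+2)b,L-K).$$
Take $N$ draws from $\mu$, and let $\hat W$ be the empirical version of $W$. Let $\mathcal E$ be the event that $|\hat W(R)-W(R)|\le\delta$ for every interval $R$.

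The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] says that the empirical cdf of $N$ draws has uniform error greater than $x$ with probability at most $2e^{-2Nx^2}$. Taking $x=\delta/2$ gives $\Pr[\mathcal E]\ge1-2e^{-\ell/2}$.

Let $K$ be the first of $2\ell,4\ell,8\ell,\dots$ for which
$$\hat W(A_K)\le2\delta\qquad\text{or}\qquad K\,\hat W(A_K)\ge\theta.\tag{4}$$
Such a $K$ exists because $A_K$ is eventually empty. Put $A=A_K$, and let $C$ be the set of all buckets outside $A\cup B$.

Call a zone $R\in\{A,B\}$ *active* if $\hat W(R)>2\delta$. On $\mathcal E$, an active zone has $W(R)\ge\hat W(R)/2$, and an inactive zone has $W(R)\le3\delta$.

**Lemma 9.** *On $\mathcal E$, we have $\sum_{t\in C}\sqrt{w_t}=O(\delta\sqrt N)$.*

*Proof.* By Cauchy–Schwarz and (2), the buckets $t<2b$ and $t\ge L-2\ell$ contribute $O(\sqrt b+\sqrt\ell)$.

Every other bucket of $C$ lies in $A_{K'}\setminus A_{2K'}$ for some $K'<K$ in our sequence. Since (4) failed at $K'$, we have $2\delta<\hat W(A_{K'})<\theta/K'$. Therefore $K'<\theta/\delta$ and $W(A_{K'})\le2\theta/K'$. The set $A_{K'}\setminus A_{2K'}$ has at most $K'$ buckets, so it contributes at most $\min(\sqrt{K'},\sqrt{2\theta})$.

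The terms with $K'\le\theta$ sum geometrically to $O(\sqrt\theta)$. There are at most $\ell$ terms with $\theta<K'<\theta/\delta$. The total is $O(\sqrt b+\sqrt\ell+\ell\sqrt\theta)$, which is $O(\delta\sqrt N)$ by (3). ∎

#### 3.1.2 Construction

For each active zone $R$ we define a random forest and lay it out as a vector $u_R$. The parameters are:

| Zone | First level $j_0$ | Last level $j_1$ | $\tau$ | $\beta$ |
|---|---|---|---|---|
| $A$ | $d+1$ | $d+1$ | $L-K$ | $K/2$ |
| $B$ | $1$ | $d$ | $(d+2)b$ | $q/\delta$ |

For $p$ with $t(p)\in R$, define its *level* by $\lambda(p)=\min(\lfloor t(p)/b\rfloor-1,\ d+1)$. Then $j_0\le\lambda(p)\le j_1$ and
$$2^{-\tau}<p\le M^{-\lambda(p)-1}.\tag{5}$$
Let $\nu$ be $\mu$ conditioned on $t(p)\in R$. Let $\nu_j$ be $\nu$ conditioned on $\lambda(p)\ge j$. Levels at which this event has probability zero will never be reached.

**The forest.** There are $M^{j_0}$ roots, all at level $j_0$. A node $v$ at level $j$ has weight $m_j=\hat W(R)M^{-j}$ and independently draws $p_v\sim\nu_j$.

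- If $\lambda(p_v)=j$, then $v$ is a leaf with *value* $p_v$. It holds $\lfloor m_j/p_v\rfloor$ entries equal to $p_v$, followed if necessary by one smaller entry that brings the total to $m_j$.
- Otherwise $p_v$ is discarded, and $v$ is an internal node with $M$ children at level $j+1$.

The *content* of a node is its value if it is a leaf, and the symbol "internal" otherwise. In zone $A$ every root is a leaf.

**The layout.** Let $c_j=2^{\tau+\beta(j_1-j)}M^{-j}$. This is an integer, since $\tau\ge(j_1+1)b$. A node $v$ at level $j$ owns an interval made of $2^\beta$ *cells*, each of length $c_j$. It picks a *secret cell* $\sigma_v$ uniformly and independently, and its other cells contain zeros.

A leaf writes its entries at the start of its secret cell and pads them with zeros. They fit, because (5) gives $\lceil m_j/p_v\rceil\le2^\tau M^{-j}\le c_j$. An internal node divides its secret cell into the intervals of its children, using $c_j=M2^\beta c_{j+1}$. Concatenating the intervals of the roots gives $u_R$. It has total mass $\hat W(R)$ and length $2^{\tau+\beta(j_1-j_0+1)}$.

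**Lemma 10.** *Each $u_R$ has length at most $\delta n$.*

*Proof.* For $A$ the length is $2^{L-K/2}\le2^{L-\ell}\le\delta n$. If $B$ is active then $d\ge1$, and the minimality of $d$ gives $L>\delta^2M^d\ge N^{5d-1}$. By (3),
$$(d+2)b+dq/\delta+\ell\le5dN^2\le N^{5d-1}<L.$$
So the length is again at most $2^{L-\ell}$. ∎

Let $n'\ge(1-2\delta)n$ be the number of positions left over. Apply Lemma 7 to $C$, with $N$ fresh draws, to get a vector $u_C$ of length $n'$. Let $u$ be the concatenation of $u_C$ and the vectors of the active zones, and let $Z$ be its total mass. Define
$$D'=u/Z,$$
taking $D'$ uniform if $Z=0$. The two batches of draws determine $u_C$, $Z$ and the positions of all roots.

#### 3.1.3 Analysis

**Lemma 11.** *Fix a first batch satisfying $\mathcal E$. For each active zone $R$, we have $\mathbb E\|T_{u_R}-T_R\|=O(\delta)$.*

*Proof.* The tail function of a leaf $v$ at level $j$ differs from $m_jg_{p_v}$ by at most $2p_v\le2M^{-j-1}$ in norm. The quantities $M^{-j}$ sum to 1 over all leaves. Hence $\|T_{u_R}-G\|\le2/M$, where $G$ is the sum of $m_jg_{p_v}$ over all leaves.

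Let $\bar g_j=\mathbb E_{p\sim\nu_j}g_p$. For a node $v$ at level $j$, put $\phi_v=g_{p_v}$ if $v$ is a leaf, and $\phi_v=\bar g_{j+1}$ otherwise. Then $\mathbb E\phi_v=\bar g_j$. Since $m_j=Mm_{j+1}$, telescoping gives
$$G-\hat W(R)\,\bar g_{j_0}=\sum_{j=j_0}^{j_1}m_j\sum_{v\text{ at level }j}(\phi_v-\bar g_j).$$

Condition on the levels before $j$. There are then $k\le M^j$ nodes at level $j$, with i.i.d. draws. Let $r_j$ be the number of buckets of $R$ at level $j$. Split $\phi_v$ as $\mathbf 1_{\rm leaf}\,g_{p_v}+\mathbf 1_{\rm internal}\,\bar g_{j+1}$.

By Lemma 6 and Cauchy–Schwarz, the centered sum of the first parts has expected norm at most $2\sqrt{kr_j}$. The centered sum of the second parts is a centered binomial times a function of norm 1, so its expected norm is at most $\sqrt k$. Level $j$ therefore contributes at most $3\sqrt{r_j/M^j}$.

For $A$ this is at most $3\sqrt{L/M^{d+1}}\le3\delta$. For $B$ we have $r_j=b$, and the sum over levels is at most $6\sqrt{b/M}=O(\delta)$. Finally, $T_R=W(R)\bar g_{j_0}$ and $|\hat W(R)-W(R)|\le\delta$. ∎

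We have $T_D=T_A+T_B+T_C$. Lemmas 7 and 9 handle $C$, Lemma 11 handles the active zones, and each inactive zone has mass at most $3\delta$. Thus
$$\mathbb E\big[\|T_u-T_D\|\ \big|\ \mathcal E\big]=O(\delta)=O(\kappa\gamma),$$
with an implied constant independent of $\kappa$. For small enough $\kappa$, Markov's inequality and (1) give
$$\Pr\big[\mathcal E\text{ holds},\ Z\ge1/2,\text{ and }d^*(D,D')\le\gamma\big]\ge0.999.\tag{6}$$
This proves the first item of Theorem 1.

#### 3.1.4 Answering the queries

The simulator $\mathcal A'$ draws the two batches and gives up if $Z<1/2$. Otherwise it runs $\mathcal A$, generating the forests only as needed. It obtains each draw from $\nu$ by rejection, at an expected cost of $1/W(R)$ draws from $\mu$.

A node is *open* once its content and secret cell have been generated, and *closed* before that. A root is *touched* once a query or a sample has entered its interval. It is convenient to imagine that every potential node of the complete $M$-ary forest has a content and a secret cell, used only if the node is reached. We maintain the following invariant.

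> Given everything generated so far, the contents and secret cells of the closed nodes are mutually independent. Each content has its original law, and each $\sigma_v$ is uniform on a known set of candidate cells.

**A $\mathsf{CEVAL}$ query at $x$.** If $x$ lies outside the forests, the answer is already known. Otherwise start at the root whose interval contains $x$. As long as the current node is open, is internal, and has $x$ in its secret cell, move to the child whose interval contains $x$.

Let $v$ be the node reached. The mass to the left of its interval is known, because nodes on one level have equal weights. If $v$ is open, this determines the answer.

If $v$ is closed, perform a *comparison*. That is, generate whether $\sigma_v$ is before, after, or equal to the cell containing $x$, and update the candidate set. The first two outcomes determine the answer. We call the third a *hit*. After a hit in zone $A$, draw $p_v\sim\nu$, open $v$, and answer. After a hit in zone $B$, give up.

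**A $\mathsf{SAMP}$ query.** Choose $u_C$ or one of the forests with probability proportional to its mass. In the first case, sample directly. In the second, choose a uniform root, and give up if it is already touched. Otherwise descend to a leaf through uniformly random children, opening the nodes on the path. Return a position in the leaf with probability proportional to its entry.

This descent needs just one draw from $\nu$. In an untouched tree the walk reaches level $j$ with probability $\nu(\lambda\ge j)$, so the value at its leaf has law $\nu$. That value determines the length of the path. The child choices and secret cells on the path are independent and uniform. The simulator can therefore draw the value first and then fill in the path.

Both procedures preserve the invariant and generate each answer with its correct conditional law. So the simulation can be coupled to agree with a run of $\mathcal A$ on $D'$ until it gives up.

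**Lemma 12.** *The expected number of hits in a forest with parameter $\beta$ is at most $2q/\beta$.*

*Proof.* Let $\Phi=\sum_v\log(2^\beta/a_v)$, where $a_v$ is the number of cells consistent with the comparisons made at $v$. Initially $\Phi=0$, and only comparisons change it. A comparison outcome of conditional probability $\pi$ increases $\Phi$ by $\log(1/\pi)$. The expected increase is thus the entropy of a three-valued variable, which is less than 2.

There are at most $q$ comparisons, so $\mathbb E\Phi\le2q$ at the end. Every term of $\Phi$ is nonnegative. Each node is hit at most once, and a node that is hit contributes $\beta$. ∎

Now fix two batches for which $\mathcal E$ holds and $Z\ge1/2$.

*Probability of giving up.* By Lemma 12, a hit in $B$ occurs with probability at most $2\delta$. Each forest has at least $M$ roots. So some sample picks a touched root with probability at most $s(s+q)/M\le2/N^2$.

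*Cost of the hits.* If $A$ is active, (4) gives $K\hat W(A)\ge\theta$. Each hit then costs $1/W(A)\le2K/\theta$ draws in expectation. The expected number of hits is at most $4q/K$, so their total expected cost is at most $8q/\theta=8N$.

*Cost of the samples.* An active zone is chosen with probability $\hat W(R)/Z$ and then costs $1/W(R)$ draws in expectation. The product is at most 4. All samples together therefore cost at most $8s\le8N$ in expectation.

Finally, we make the simulator give up after $10^4N$ rejection-sampling draws. By Markov's inequality this happens with probability at most $0.0016$. Together with (6), the coupling fails with probability less than $0.01$ when $\kappa$ is small. The simulator uses $O(N)$ probability-revealing samples, and Theorem 1 follows. ∎

### 3.2 Lower bound

For the rest of the paper $n$ is large, and $k$ is the largest power of two not exceeding $L/20$. For $0\le i<k$ and $a\in\{0,1\}$, set
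$$p_{i,a}=2^{-\lceil L/2\rceil}\,4^{-(2i+a)}.$$
These $2k$ numbers are powers of two in $[n^{-0.7},\sqrt{2/n}]$, and consecutive ones differ by a factor of 4.

**Lemma 13.** *Let $n^{-1/10}\le\varepsilon\le1/160$. Learning up to relabeling within $\varepsilon$, even with success probability $5/8$, requires $\Omega(\varepsilon^{-2}\log n)$ probability-revealing samples.*

*Proof.* We use Assouad's method.

**Construction.** Let $\alpha$ be the power of two in $[40\varepsilon,80\varepsilon)$. For $z\in\{0,1\}^k$, define $Q_z$ as follows. For each $i$, it puts total mass $(1+\alpha)/(2k)$ on elements of probability $p_{i,z_i}$, and total mass $(1-\alpha)/(2k)$ on elements of probability $p_{i,1-z_i}$. The required numbers of elements are integers, and their sum is at most $n^{0.7}$.

Suppose $z_i\ne z'_i$, and let $p$ be $p_{i,0}$ or $p_{i,1}$. On the interval $(p/4,p)$, the tail functions of $Q_z$ and $Q_{z'}$ differ by at least
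$$\frac\alpha{kp}\Big(1-\sum_{j\ge1}4^{-j}\Big)=\frac{2\alpha}{3kp}.$$
Integrating over these disjoint intervals gives $d^*(Q_z,Q_{z'})\ge\alpha\, d_H(z,z')/(2k)$, where $d_H$ is Hamming distance.

**Reduction.** Choose $z$ uniformly and relabel $Q_z$ uniformly. Given the learner's output, let $\hat z$ index a nearest member of the family in $d^*$. When the learner succeeds, $d_H(z,\hat z)\le4k\varepsilon/\alpha\le k/10$. Hence
$$\mathbb E\,d_H(z,\hat z)\le\frac58\cdot\frac k{10}+\frac38k<0.44k.$$

Suppose the learner takes $m\le k/(200\alpha^2)$ samples. An element repeats with probability at most $m^2\sqrt{2/n}=o(1)$. So, up to $o(1)$ in total variation, the learner sees i.i.d. probability values together with independent, uniformly random distinct labels.

Flipping $z_i$ changes the law of one value by Kullback–Leibler divergence $\frac\alpha k\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2/k$. By Pinsker's inequality, it changes the law of all $m$ values by at most $0.1$ in total variation. Each bit of $\hat z$ is therefore wrong with probability at least $0.45-o(1)$, a contradiction. ∎

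*Proof of Theorem 3.* Corollary 8 gives the first upper bound. Binary search on the cdf for a uniform threshold produces a probability-revealing sample with $O(\log n)$ queries, which gives the second.

For the lower bound in item 1, apply Theorem 1 with $\gamma=\varepsilon$. The result learns within $2\varepsilon$ with probability at least $0.65$. Lemma 13 then gives
$$s+\left(\frac{\sqrt q}\varepsilon+\frac1{\varepsilon^2}\right)\log\frac1\varepsilon=\Omega\left(\frac{\log n}{\varepsilon^2}\right).$$
For large $C_0$, the term $\varepsilon^{-2}\log(1/\varepsilon)$ can be absorbed into the right-hand side.

For item 2, choose $n$ with $\log n=\Theta(\gamma\sqrt q)$ so that the cdf-only learner with accuracy $\gamma$ makes at most $q$ queries. For large $C_0$, this $n$ is large and exceeds $\gamma^{-10}$. Any simulation of that learner learns within $2\gamma$ with probability at least $0.65$. By Lemma 13 it needs $\Omega(\gamma^{-2}\log n)=\Omega(\sqrt q/\gamma)$ samples. ∎

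## 4 Testing without tolerance

We now prove Theorem 4, keeping $k$ and $p_{i,a}$ from Section 3.2.

**Construction.** Fix a linear code $\Gamma\subseteq\mathbb F_2^k$ of dimension $k/2$ such that both $\Gamma$ and its dual have distance at least $k/10$. A uniformly random subspace works for large $k$. Indeed, at most $2^{0.47k}$ vectors have weight below $k/10$, and each nonzero vector lies in the subspace with probability at most $2^{-k/2}$, and likewise in its dual.

Let $\eta=4^k2^{-L}=O(n^{-0.9})$, and define *tags* $\xi_i(a)=(1+a)4^i2^{-L}$. For every $z\in\{0,1\}^k$ we have $\sum_i\xi_i(z_i)<\eta$. The number $1/(2k)$ and all the $p_{i,a}$ are multiples of $\eta$.

Let $\mathcal P_z$ be the set of distributions whose support consists, in any order, of:

- $k$ *markers*, the $i$-th of which has probability $\frac1{2k}-\xi_i(z_i)$;
- one *balancing element*, of probability $\sum_i\xi_i(z_i)$;
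- *light elements* of total mass $1/2$, each with probability in $V_z=\{p_{i,z_i}:0\le i<k\}$.

Set $\mathcal P^*=\bigcup_{z\in\Gamma}\mathcal P_z$. This property is label-invariant.

### 4.1 Upper bound for cumulative dual oracles

Suppose $D\in\mathcal P_z$ with $z\in\Gamma$, and let $S$ be a set that omits the balancing element. Then
$$(-D(S))\bmod\eta=\sum_{i:\ \text{marker }i\in S}\xi_i(z_i).\tag{7}$$
Multiply this number by $2^L$. Its $i$-th digit in base 4 is $1+z_i$ if marker $i$ is in $S$, and 0 otherwise. If $S$ misses fewer than $k/10$ markers, $z$ is the only codeword consistent with these digits.

If $\varepsilon<10/\sqrt n$, the tester reads all of $D$ with $n=O(1/\varepsilon^2)$ queries. Otherwise it proceeds as follows.

> **Algorithm 1: Decode-and-Verify**
>
> 1. Draw 400 samples, and query the cdf at each sample and at its predecessor.
> 2. For each ordered pair of samples, compute the mass of the cyclic interval from the first to the second, endpoints included. If decoding it by (7) yields a unique codeword, add that codeword to a list.
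> 3. Draw $O(1/\varepsilon^2)$ fresh probability-revealing samples. For each listed $z$, estimate two masses: that of the elements whose probability is a marker value for $z$, and that of the elements whose probability is in $V_z$.
> 4. Accept if, for some listed $z$, both estimates are within $\varepsilon/50$ of $1/2$. Otherwise reject.

**Analysis.** The list has constant size. So with probability $0.99$ all estimates are accurate to within $\varepsilon/100$, and we assume that they are.

*Completeness.* Let $D\in\mathcal P_z$ with $z\in\Gamma$. Order the markers cyclically, starting from the balancing element. The first $k/32$ markers have total mass at least $1/64-\eta\ge1/65$, and so do the last $k/32$.

With probability at least $1-2e^{-400/65}>0.99$, Step 1 samples a marker from each group. The cyclic interval from the former to the latter omits the balancing element and misses fewer than $k/16$ markers. Hence $z$ is listed. Its two true masses are within $\eta\le\varepsilon/100$ of $1/2$, so the tester accepts.

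*Soundness.* Suppose the tester accepts because of $z$. Then both true masses are within $\rho=3\varepsilon/100$ of $1/2$. We turn $D$ into a member of $\mathcal P_z$, measuring each change in $\ell_1$.

1. Zero out all elements of neither kind. This costs at most $2\rho$.
2. At most $4k$ elements have marker values. Raise each to $1/(2k)$, then add or delete such elements until exactly $k$ remain. This costs at most $\rho+8k\eta$.
3. Subtract the tags and create the balancing element. This costs at most $2\eta$.
4. Delete light elements until their mass is at most $1/2$. Then add elements of probability $\min V_z$ until it equals $1/2$, which is possible because all these values are powers of two. This costs at most $\rho+2\sqrt{2/n}$.

After the first step the support always has size $O(n^{0.7})$, so there is room for the new elements. The total cost is at most $4\rho+10k\eta+2\sqrt{2/n}<\varepsilon$. Hence $D$ is at distance less than $\varepsilon$ from $\mathcal P^*$.

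### 4.2 Lower bound for dual oracles

For $y\in\{0,1\}^k$, let $D_y\in\mathcal P_y$ put total mass $1/(2k)$ on elements of probability $p_{i,y_i}$ for each $i$, and relabel it uniformly at random. A yes-instance takes $y$ uniform in $\Gamma$. A no-instance takes $y$ uniform in $\{0,1\}^k$.

**Distance to the property.** Except with probability $2^{-0.03k}$, a uniform $y$ differs from every codeword in at least $k/10$ coordinates. Fix such a $y$, a codeword $z$, and $Q\in\mathcal P_z$.

If $y_i\ne z_i$, no probability of $Q$ lies in $(p_{i,y_i}/4,\,4p_{i,y_i})$. So each element $x$ with $D_y(x)=p_{i,y_i}$ satisfies $|D_y(x)-Q(x)|\ge\frac34D_y(x)$. Summing over these elements gives
$$d_{\rm TV}(D_y,Q)\ge\frac12\cdot\frac34\cdot\frac k{10}\cdot\frac1{2k}=\frac3{160}>\frac1{60}.$$

**Indistinguishability.** Consider a dual algorithm making fewer than $k/10$ queries, and give it the probability of each sample for free. Compare its run with the following ideal experiment.

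- An evaluation at an unsampled point returns 0.
- A sample chooses $i$ uniformly. With equal probabilities, it returns either marker $i$ or a new light element of probability $p_{i,y_i}$.
- An element appearing for the first time receives a uniform label among those not yet sampled or queried.

The two experiments can be coupled step by step, with three sources of disagreement. An evaluation at a new point meets the support with probability $O(n^{-0.3})$. A sample repeats a light element with probability $O(k/\sqrt n)$. The tags and the balancing element change the law of a sample by at most $\eta$. Over all steps, the transcripts therefore differ with probability $o(1)$.

The ideal transcript depends on $y$ only through fewer than $k/10$ coordinates, chosen independently of $y$. Since the dual of $\Gamma$ has distance at least $k/10$, these coordinates are jointly uniform for a random codeword, just as they are for a random string. The real transcripts on yes- and no-instances are thus within $o(1)$ in total variation.

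A tester must consequently make at least $k/10=\Omega(\log n)$ queries, which completes the proof of Theorem 4. By Corollary 8, no label-invariant property has an asymptotically larger gap at constant distance. ∎
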